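\documentclass{amsart}

\usepackage{amssymb}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\epsilon}{\varepsilon}

\def\DBS{\operatorname{DBSCAN}}
\def\HDBS{\operatorname{HDBSCAN}}
\def\core{\operatorname{core}}
\def\diam{\operatorname{diam}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{Phase transitions of density based clusterings}
\author{Claude}
\date{Autonomous unpublished manuscript}

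\begin{abstract}
$\HDBS^*$ builds a hierarchy of density based clusters and selects its output by maximising a persistence score. The hierarchy is known to be statistically consistent, but this does not determine which clusters are selected.

We determine the behaviour of the selected clusters for $N$ samples of a smooth density on $\R^n$, $n\geq2$, such as a generic Gaussian mixture, when the minimum cluster size is at most a constant times the number $k$ of neighbours. There are four regimes, separated up to logarithmic factors by $k=N^{1/(n+1)}$, $N^{2/(n+2)}$ and $N^{4/(n+4)}$. The output is successively a dust of microscopic clusters, one giant cluster, a clustering governed by all the critical points of the density, and the intended clustering.

The first regime includes every fixed choice of parameters. In it, the exact cluster of all but $o(N)$ points can be reconstructed from independent subsets of size $k(\log N)^{O(1)}$.
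\end{abstract}

\maketitle

\section{Introduction}

Let $X\subset\R^n$ be a set of $N$ points. Given $k$ and a scale $\epsilon$, the algorithm $\DBS^*$ keeps the points with at least $k$ other points within distance $\epsilon$, and groups them by joining pairs at distance at most $\epsilon$ \cite{Ester,CMS}. Varying $\epsilon$ produces a hierarchy. $\HDBS^*$ discards the clusters with fewer than $m$ points, cuts what remains of the hierarchy at every merge, and gives each piece a persistence score. It returns the disjoint pieces of greatest total score \cite{CMS,MH} (see \Cref{sec:defs}). The usual choice is $m=k$.

Garcia-Pulido and Samardzhiev \cite{GS} showed how to reconstruct this output exactly from subsets of $X$, using covering cubes and the boundaries of clusters. With $k=m=1{,}900$ they clustered 125 million buildings. Their construction recovers the whole hierarchy before selecting from it, and its later steps still involve more than half of their dataset. This raises two questions. Can the \emph{selected} clusters be reconstructed from small subsets alone? And what are the selected clusters, once the dataset is very large?

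The existing theory mostly concerns the hierarchy. For samples of a density $f$, single linkage was analysed through percolation in \cite{Hartigan,Penrose}. When $\log N\ll k\ll N$, the hierarchy of $\HDBS^*$ converges to the tree of components of the sets $\{f>t\}$ \cite{CDKL,EBW}. Other ways of simplifying a hierarchy come with guarantees, including the pruning of \cite{CDKL} and the flattening of \cite{RS}. None of this applies to the persistence score, because a single false cluster of $m$ points can cut a piece in two and halve its score. Micro-clusters and a strong dependence on $k$ have been reported in practice \cite{MB,BMA}, but we know of no limit theorem for the output of $\HDBS^*$.

In this article we answer both questions for samples of a smooth positive density with decaying tails (see Definition~\ref{defn:tame}), for $n\geq 2$ and $1\leq m=O(k)$. Up to a power of $\log N$ at each threshold, the output is as follows.

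\begin{center}
\begin{tabular}{|c|l|c|}\hline
Range of $k$ & Output of $\HDBS^*$ & Theorem\\ \hline
$1\leq k\ll N^{1/(n+1)}$ & clusters of $k(\log N)^{O(1)}$ points & \ref{thm:dust}\\
$N^{1/(n+1)}\ll k\ll N^{2/(n+2)}$ & one cluster of $N-o(N)$ points & \ref{thm:giant}\\
$N^{2/(n+2)}\ll k\ll N^{4/(n+4)}$ & optimum for $f$, cut at all critical points & \ref{thm:limit}\\
$N^{4/(n+4)}\ll k\ll N$ & optimum for $f$, cut at merges only & \ref{thm:limit}\\ \hline
\end{tabular}
\end{center}

Each row describes all but $o(N)$ points. As in \cite{GS}, the whole dataset is an admissible cluster; the other convention is discussed in \Cref{sec:final}. The first two rows hold however many modes $f$ has. Thus the output can miss every mode while the hierarchy behind it is consistent. Only the last row is the clustering that the algorithm is meant to estimate, and \Cref{sec:example} shows that it can differ from the third.

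In the first regime the reconstruction problem has a very strong solution. Outside the far tails, the exact cluster of a point can be computed from a ball around it containing $k(\log N)^{O(1)}$ points. No global hierarchy and no gluing of the subsets are needed.

The main difficulty is to exclude every large cluster at every scale, including the irregular clusters near the percolation threshold. We prove that a large cluster contains many small \emph{islands} created by sampling noise, and that it absorbs new ones along its boundary at very short intervals (see Proposition~\ref{prop:pattern}). The second fact makes its own score small and the first provides better competitors. This is a pattern theorem in the spirit of \cite{Kesten63,Madras}, and our local modifications are related to the enhancements of \cite{AG}. The new point is that their cost does not grow with $k$, although they move of the order of $k$ points.

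The last two thresholds correspond to familiar bandwidths in kernel estimation: $N^{-1/(n+2)}$ for estimating a gradient, and $N^{-1/(n+4)}$ for the appearance of false modes near a critical point \cite{MMF,KM}. The first threshold comes from the score itself.

\section{\texorpdfstring{$\DBS^*$}{DBSCAN*} and \texorpdfstring{$\HDBS^*$}{HDBSCAN*}}\label{sec:defs}

We fix integers $n\geq2$ and $M\geq1$, and always assume that $1\leq m\leq Mk$. We write $B_\epsilon(x)$ for a closed Euclidean ball, $B_\epsilon$ for $B_\epsilon(0)$, and $\omega$ for the volume of $B_1$. The letters $c$ and $K$ denote small and large positive constants, which may change from line to line and never depend on $N$, $k$ or $m$.

\subsection{\texorpdfstring{$\DBS^*$}{DBSCAN*}}

Let $Y\subset\R^n$ be finite. A point $p\in Y$ is a \emph{core point} at scale $\epsilon$ if $|Y\cap B_\epsilon(p)|>k$, and $\core_k(p)$ is the least such $\epsilon$. Join two core points when their distance is at most $\epsilon$. The components of this graph are the \emph{clusters} at scale $\epsilon$, and they form the set $\D^*(Y,\epsilon)$. An \emph{$m$-cluster} is a cluster with at least $m$ points.

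\begin{defn}
We say that $Y$ \emph{fills} $V\subset\R^n$ at scale $\epsilon$ if, for every $x\in V$, the set $Y\cap B_{\epsilon/4}(x)$ is non-empty and consists of core points at scale $\epsilon$.
\end{defn}

If $x,x'\in V$ are within $\epsilon/2$, all the points in their two balls are joined. Hence, when $V$ is connected and filled, the points of $Y$ within $\epsilon/4$ of $V$ induce a connected subgraph.

\subsection{\texorpdfstring{$\HDBS^*$}{HDBSCAN*}}

We follow \cite{GS,MH}. Let $C$ and $D$ be $m$-clusters at scales $\gamma\leq\epsilon$. They are \emph{equivalent} if $C\subset D$ and $D$ contains exactly one $m$-cluster at each scale in $[\gamma,\epsilon]$. An equivalence class $\cc$ has one member $C_\gamma$ for each $\gamma$ in an interval $[\epsilon^-(\cc),\epsilon^+(\cc))$, on which we call it \emph{alive}. Its \emph{support} and \emph{score} are
\[
p(\cc)=\bigcup_\gamma C_\gamma,\qquad \Sigma(\cc)=\int_{\epsilon^-(\cc)}^{\epsilon^+(\cc)}\frac{|C_\gamma|}{\gamma^2}\,d\gamma .
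\]
Note that $C_\gamma=p(\cc)$ for $\gamma$ close to $\epsilon^+(\cc)$. Two classes are \emph{disjoint} if their supports are. We say that $\cc$ is \emph{below} $\cc'$ if $\epsilon^+(\cc)\leq\epsilon^-(\cc')$ and every member of $\cc'$ contains $p(\cc)$.

\begin{obs}\label{obs:forest}
\leavevmode
\begin{enumerate}
\item Two distinct classes are disjoint, or one is below the other.
\item Disjoint $m$-clusters, at any two scales, have disjoint classes. If both scales are at most $\epsilon$ and both clusters lie in $D\in\D^*(Y,\epsilon)$, then both classes are below that of $D$.
\end{enumerate}
\end{obs}

\begin{proof}
Suppose that the supports of $\cc\neq\cc'$ meet and $\epsilon^+(\cc)\leq\epsilon^+(\cc')$. Then $p(\cc)\subset p(\cc')$. While $\cc'$ is alive, its member is the only $m$-cluster inside $p(\cc')$. So the two classes are never alive together, and every member of $\cc'$ contains $p(\cc)$.

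For (2), let $C,C'$ be disjoint $m$-clusters at scales $\gamma\leq\gamma'$, and let $C''\supset C$ be the cluster at scale $\gamma'$. The classes of $C'$ and $C''$ are distinct and alive together, hence disjoint. The class of $C$ is equal to or below that of $C''$, which gives the first claim. Neither class can be that of $D$, whose support contains both clusters.
\end{proof}

The set $\HH^*$ of \emph{$\HDBS^*$ clusters} consists of the supports of a family of pairwise disjoint classes of greatest total score. Call $\cc$ \emph{beaten} if some pairwise disjoint classes below $\cc$ have total score at least $\Sigma(\cc)$. By induction up the hierarchy, the maximal unbeaten classes form an optimal family. We use this family in case of a tie, and call its classes \emph{selected}.

\subsection{Samples}

\begin{defn}\label{defn:tame}
A smooth probability density $f\colon\R^n\to(0,\infty)$ is \emph{tame} if there is $\alpha\geq1$ such that
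\begin{align*}
|\nabla\log f(x)|+\|\nabla^2\log f(x)\|&\leq\alpha(1+|x|)^\alpha&&\text{for all }x,\\
x\cdot\nabla\log f(x)&\leq-|x|/\alpha&&\text{for }|x|\geq\alpha.
\end{align*}
It is \emph{Morse} if its critical points are non-degenerate.
\end{defn}

Every finite Gaussian mixture is tame. Multiplying it by $e^{v\cdot x}$ and normalising gives another one, which is Morse for almost every $v$ by Sard's theorem.

From now on $f$ is tame, $\mu$ is its law and $X$ consists of $N$ independent samples. \emph{With high probability} means with probability tending to $1$ as $N\to\infty$. Set
\[
r=\Big(\frac{k}{N\omega}\Big)^{1/n},\qquad \lambda=(\log N)^{\alpha+1},\qquad \Omega=B_{2\alpha\log N}.
\]
Since $f(x)\leq Ke^{-|x|/\alpha}$, we have $f\leq KN^{-2}$ outside $\Omega$, and $X\subset\Omega$ with high probability. For large $N$, the gradient and Hessian of $\log f$ have norm at most $\lambda/2$ within distance $2$ of $\Omega$. For small $t>0$, the set $\{f>t\}$ contains $B_\alpha$ and is star-shaped.

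We use two standard facts, which hold because balls have finite VC dimension. First, by the relative deviation inequalities \cite[Theorem 5.1]{BBL}, with high probability every open or closed ball $B$ satisfies
\begin{equation}\label{eqn:vc}
\big||X\cap B|-N\mu(B)\big|\leq K\big(\sqrt{N\mu(B)\log N}+\log N\big).
\end{equation}
Second, define the \emph{discrepancy} of a finite Poisson process $P$ to be the supremum of $\big||P\cap B|-\EE|P\cap B|\big|$ over all balls. Conditioning on $|P|$ and applying \cite[Theorem 3.4]{BBL} shows that
\begin{equation}\label{eqn:disc}
\text{the expected discrepancy of $P$ is at most }K\sqrt{\EE|P|},
\end{equation}
with $K$ depending only on $n$.

Finally, $L$ denotes a sufficiently large fixed power of $\log N$, depending on $n$, $M$ and $f$. Up to constants, the three quantities
\begin{equation}\label{eqn:thresholds}
kr,\qquad r\sqrt k,\qquad r^2\sqrt k
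\end{equation}
are positive powers of $k/N^{1/(n+1)}$, $k/N^{2/(n+2)}$ and $k/N^{4/(n+4)}$, respectively. So if $k$ is below (above) a threshold by a factor $L$, we may assume that the corresponding quantity is smaller (larger) than any prescribed power of $\lambda$.

\section{Constructing islands inside covering cubes}\label{sec:switch}

In this section and the next we work at scale $1$, unless another scale is named, and constants depend only on $n$ and $M$ (and on $\delta$, until it is fixed). Set $s=k^{-1/2}$. Let $P$ be a Poisson process of intensity $kv/\omega$, where
\begin{equation}\label{eqn:lip}
|\log v(x)-\log v(y)|\leq s|x-y|.
\end{equation}
We call $v$ the \emph{relative intensity}: a unit ball contains about $kv$ points. Our aim is to generate $P$ inside a cube by tossing a coin, so that heads creates a small cluster of high score and destroys no connection through the cube. Set
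\[
b=M+2n,\qquad a=b+9,\qquad R=a+4,\qquad W=[-R,R)^n.
\]

\begin{defn}
An \emph{island} is an $m$-cluster at some scale $\gamma\leq1$ whose class collects a score of at least $\sqrt k$ from the scales up to $\gamma$.
\end{defn}

Whether a set is an island depends only on the points within distance $2$ of it.

\begin{defn}\label{defn:switch}
A pair $(X^0,X^1)$ of finite subsets of $W$ is a \emph{switch} if
\begin{enumerate}
\item $X^0\setminus B_a\subset X^1$, and the two sets agree outside $B_{a+2}$;
\item one component $H$ of the graph on the core points of $X^1$ in $B_{a+3}$, called the \emph{hub}, contains $X^1\cap (B_{a+1}\setminus B_a)$ and $X^1\setminus(X^0\cup B_a)$;
\item $H\cap B_a$ contains an island of $X^1$.
\end{enumerate}
It is a \emph{$\theta$-switch} if $H\cap B_a$ also contains an $m$-cluster of $X^1$ at scale $e^{-\theta s}$.
\end{defn}

The three types of cube in the next lemma are analogous to the sparse, dense and locally dense cubes of \cite{GS}.

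\begin{lem}\label{lem:switch}
Let $0<\delta<1/4$. There is a constant $K$ and, for each $k$, there are numbers $0<v_-<1<v_+$ with the following properties. Suppose that \eqref{eqn:lip} holds on $W$. Call $W$ \emph{sparse} if $v(0)<v_-$, \emph{dense} if $v(0)>v_+$, and \emph{marginal} otherwise.
\begin{enumerate}
\item If $W$ is sparse, then $B_a$ has no core point of $P$ with probability at least $1-\delta$.
\item If $W$ is dense, then $P$ fills $B_a$ with probability at least $1-\delta$.
\item Suppose that $W$ is not sparse, and let $0<\theta\leq1$ and $q=\theta^K/K$. There are a random pair $(X^0,X^1)$ and an independent $\xi\in\{0,1\}$ with $\PP(\xi=1)=q$ such that $X^\xi$ has the law of $P\cap W$. With probability at least $1-3\delta$ the pair is a switch, and a $\theta$-switch if $W$ is marginal. Otherwise $X^0=X^1$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: a reduction.} Let $\pi$ be the law of $P\cap W$. For (3) it suffices to find a measure $\nu$ on switches of the required kind, with mass at least $1-2\delta$, whose marginals satisfy
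\begin{equation}\label{eqn:marginals}
\nu_0\leq\pi,\qquad\nu_1\leq K'\pi,\qquad K'\leq K\theta^{-K}.
\end{equation}
Indeed, if $q\leq\delta/K'$, then $\pi'=\pi-(1-\delta)((1-q)\nu_0+q\nu_1)$ is a non-negative measure of mass at most $3\delta$. Draw the pair from the sum of $(1-\delta)\nu$ and the copy of $\pi'$ on the diagonal. Then $X^\xi$ has law $\pi$.

\emph{Step 2: constants for large $k$.} By \eqref{eqn:disc} there is $A\geq2n$ such that, for any $\kappa>0$, a Poisson process with at most $3(2R)^n\kappa/\omega$ expected points has discrepancy at most $A\sqrt\kappa$ with probability at least $1-\delta/4$. Set
\[
A'=2(R+2A),\qquad A''=4^{n+1}(A'+R+5A),\qquad v_\pm=e^{\pm A's}.
\]
Until Step 5 we assume that $k\geq k_0$, where the constant $k_0$ makes $A''s$ sufficiently small.

If $W$ is sparse, a unit ball centred in $B_a$ has at most $ke^{(R-A')s}\leq k-A\sqrt k$ expected points, which gives (1). Suppose that $W$ is dense. A Poisson process with relative intensity at least $v(0)e^{-Rs}$ on $B_R$ and discrepancy at most $2A\sqrt{kv(0)}$ has at least
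\begin{equation}\label{eqn:dense}
kv(0)(e^{-Rs}-2As)>k
\end{equation}
points in each unit ball inside $B_R$. It also meets each ball of radius $1/4$ there, so it fills $B_{a+2}$. This gives (2).

\emph{Step 3: a model island.} Let $Z=Z_0\cup Z_1$ be the union of two independent Poisson processes. The first has relative intensity $1$ on $B_{b+8}$. The second has relative intensity $A''s$ on $B_b\cup(B_{b+8}\setminus B_{b+4})$. We work on the event $E_0$, of probability at least $1/2$, that both have discrepancy at most $A\sqrt k$.

Let $e^{-3As}\leq\gamma^n\leq e^{-2As}$. A ball of radius $\gamma$ centred within $\gamma/4$ of $B_b$ contains a ball of radius $1/4$ inside $B_b$. It therefore has at least
\[
k-5A\sqrt k+4^{-n}A''\sqrt k>k
\]
points of $Z$, and $Z$ fills $B_b$ at scale $\gamma$. On the other hand, no ball of radius $\gamma$ has more than $k$ points of $Z_0$, so every core point is within $\gamma$ of $Z_1$. Hence there are no core points with $b+1\leq|x|\leq b+3$, and those in $B_{b+1}$ form a single cluster $I_\gamma$. It has at least $b^nk-A\sqrt k\geq Mk$ points. The clusters $I_\gamma$ are all equivalent, and they collect a score of at least
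\begin{equation}\label{eqn:model}
k(e^{3As/n}-e^{2As/n})\geq2\sqrt k.
\end{equation}

Let $\tau$ be the least scale at which a path of core points of $Z$ in $B_{b+6}$ joins $B_b$ to the complement of $B_{b+4}$. We have just seen that $\tau^n>e^{-2As}$. When $\gamma^n=e^{2As}$, every ball of radius $\gamma$ inside $B_{b+8}$ has more than $k$ points, so $Z$ fills $B_{b+5}$. Thus $\tau^n\leq e^{2As}$.

\emph{Step 4: inserting the model.} We choose a deterministic dilation factor $\sigma$ and an event $E\subset E_0$ depending only on $Z$. If $W$ is dense, take $\sigma=v(0)^{-1/n}$ and $E=E_0$. If $W$ is marginal, divide the range of $\log\tau$ into at most $K/\theta$ half-open intervals of length at most $\theta s$, and pick the most likely one. This gives $\sigma$ with $|n\log\sigma|\leq2As$ such that
\[
E=E_0\cap\{e^{-\theta s}<\sigma\tau\leq1\}
\]
has probability at least $c\theta$. In both cases $B:=B_{\sigma(b+8)}\subset B_a$.

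Let $X^0$ have law $\pi$. Let $Y$ be empty if $W$ is dense, and a Poisson process of relative intensity $A''s$ on $B_{a+1}\setminus B$ if $W$ is marginal. Take $X^0,Y,Z$ independent and set
\[
X^1=(X^0\setminus B)\cup\sigma Z\cup Y.
\]
Let $F$ be the event that $X^0\setminus B$ and $Y$ have discrepancies at most $A\sqrt{k\max\{1,v(0)\}}$ and $A\sqrt k$. It has probability at least $1-\delta$ and is independent of $E$.

We claim that on $E\cap F$ the pair is a switch of the required kind. Condition (1) of Definition~\ref{defn:switch} is clear. At scales up to $2\sigma$, a point of $B_{\sigma(b+6)}$ is a core point of $X^1$ exactly when it is one of $\sigma Z$. So, by \eqref{eqn:model}, the set $\sigma I_\gamma$ with $\gamma^n=e^{-2As}$ is an island of $X^1$. If $W$ is dense, then \eqref{eqn:dense}, applied to $(X^0\setminus B)\cup\sigma Z_0$, shows that $X^1$ fills $B_{a+2}$, and the claim follows.

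Suppose that $W$ is marginal, and consider the connected shell
\[
V=\{x:\sigma(b+4)\leq|x|\leq a+1\}.
\]
The relative intensity of $X^1$ is at least $e^{-(A'+R)s}$ on $B_R$, and exceeds this by at least $A''s/2$ on $V$. A unit ball centred within $1/4$ of $V$ therefore has at least
\[
k-(A'+R)\sqrt k+\tfrac12 4^{-n}A''\sqrt k-5A\sqrt k>k
\]
points, and balls of radius $1/4$ centred in $V$ are non-empty. So $X^1$ fills $V$, which provides the hub. The island lies in the hub because $\sigma\tau\leq1$. Now put $\gamma=e^{-\theta s}/\sigma$. Then $\gamma^n\geq e^{-3As}$ and $\gamma<\tau$. Hence at scale $e^{-\theta s}$ the set $\sigma(Z\cap B_b)$ lies in an $m$-cluster which does not leave $B_{\sigma(b+4)}$. This proves the claim.

Before conditioning, $X^1$ is a Poisson process. Its intensity $u_1$ agrees with $u=kv/\omega$ outside a set of $u$-mass at most $Kk$, on which $|u_1-u|\leq Ksu$. If $\rho$ is the density of its law with respect to $\pi$, then
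\[
\EE\rho(X^1)=\exp\int\frac{(u_1-u)^2}{u}\leq \exp(Ks^2k)=:K_1,
\]
which does not depend on $k$. By Markov's inequality, given $E$, the event $\rho(X^1)>K_1/(\delta\PP(E))$ has probability at most $\delta$. Let $\nu$ be the law of $(X^0,X^1)$ given $E$, after removing this event and the complement of $F$. Since $X^0$ is independent of $E$, \eqref{eqn:marginals} holds with $K'=K_1/(\delta\PP(E)^2)$.

\emph{Step 5: $k<k_0$.} Choose $v_-$ so small that a sparse $W$ is empty with probability at least $1-\delta$. By a \emph{clump} we mean $Mk+1$ independent uniform points in a given ball.

For dense $W$, set $\sigma=v(0)^{-1/n}$ and $B=B_\sigma$. If $v_+$ is large, then with probability at least $1-\delta$ every ball of radius $1/4$ centred in $B_{a+2}$ has more than $k$ points of $X^0\setminus B$. This gives (2). Let $X^1$ be $X^0\setminus B$ together with a clump in $B_{\sigma/100}$. On the same event $X^1$ fills $B_{a+2}$. The clump is a cluster at all scales in $[\sigma/50,\sigma/2]$, hence an island, and we have a switch.

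For marginal $W$, set $B=B_a$. Choose a $1/4$-dense subset of bounded size of the shell $\{1-\theta s/4\leq|x|\leq a+1\}$, including a point of its inner sphere. Let $X^1$ be $X^0\setminus B$ together with clumps of radius $\theta s/100$ about these points and about the origin. At scale $1$ all the clumps are connected, and every point of $X^1$ in the shell is a core point joined to one of them. The central clump is a cluster at all scales in $[1/50,e^{-\theta s}]$. So we have a $\theta$-switch. Here we restrict to an event $|X^0|\leq K$ of probability at least $1-\delta$.

In both cases a bounded number $J$ of points has been added, with densities $g_1,\dots,g_J$ say. The density of the law of $X^1$ with respect to $\pi$ is
\[
e^{\int_Bu}\sum\prod_{i=1}^J\frac{g_i(y_i)}{u(y_i)},
\]
summed over the tuples of distinct points of $X^1$ that include all its points in $B$. This is at most $K$ in the dense case and at most $K\theta^{-nJ}$ in the marginal case, which gives \eqref{eqn:marginals}.
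\end{proof}

\section{Counting islands using cluster boundaries}

We now show that a large cluster cannot avoid the switches that are turned on. Let $\LL$ be a coset of $2R\Z^n$ in $\Z^n$, so that the cubes $z+W$, $z\in\LL$, tile $\R^n$. The balls $B_{a+3}(z)$ are at distance at least $2$ from each other.

\begin{lem}\label{lem:explore}
Fix switches in the cubes of finitely many sites of $\LL$, and a finite set of points in the remaining cubes. Turn each switch on (that is, use $X^1$ instead of $X^0$) independently with probability $q$. Fix a core point $x$ outside all the balls $B_{a+3}(z)$, $z\in\LL$. Let $C$ be its cluster, and let $j$ be the number of switches $z$ such that $C$ meets $B_a(z)$. Then, for any $j_0$,
\[
\PP(j\geq j_0\text{ and $C$ contains the hubs of fewer than $qj/2$ switches that are on})\leq\frac{16}qe^{-qj_0/8}.
\]
\end{lem}

\begin{proof}
Consider the effect of turning on one switch $z$, with hub $H_z$. A point outside $B_{a+1}(z)$ loses no neighbours, and a point of the shell $B_{a+1}(z)\setminus B_a(z)$ joins $H_z$. So all core points outside $B_a(z)$ survive. A path can only enter or leave $B_a(z)$ through the shell, so it can be rerouted through $H_z$, and connections between these points survive too. A new core point outside $B_{a+1}(z)$ is within distance $1$ of an added point outside $B_a(z)$. Hence all new core points lie in $B_a(z)\cup H_z$. In particular, the status of $x$ does not depend on the switches.

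Start with every switch off and its coin hidden. Call a hidden switch $z$ \emph{touched} if turning it on would put $H_z$ in the current cluster of $x$. While there is a touched switch, reveal the coin of the first one in some fixed order, and set the switch accordingly. Let $C'$ be the cluster of $x$ when this stops. By the first paragraph, $C'$ contains the hub of every switch that has been turned on.

Let $z$ be still hidden. Then $C'$ misses $B_{a+1}(z)$, since otherwise a path from $x$ to the shell would make $z$ touched. So $C'$ survives turning on $z$, and therefore has no point within distance $1$ of $H_z$. Thus the hidden coins can neither shrink nor extend $C'$. It follows that $C=C'$ and that at least $j$ coins were revealed.

The coins, in the order revealed, form an initial segment of an independent sequence. By Chernoff's bound, the first $i$ terms contain fewer than $qi/2$ heads with probability at most $e^{-qi/8}$. Summing over $i\geq j_0$ completes the proof.
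\end{proof}

For $z\in\Z^n$ let $Q_z=z+[-\frac12,\frac12)^n$, and for a cluster $C$ let $S(C)$ be the set of $z$ such that $Q_z$ meets $C$. Call two sites \emph{adjacent} if their $l_\infty$ distance is $1$. Then $S(C)$ is connected. The \emph{exterior boundary} $\partial S$ of a finite $S\subset\Z^n$ consists of the sites outside $S$ that are adjacent to $S$ and are joined to infinity by a nearest neighbour path avoiding $S$. We use the fact that $\partial S$ is connected whenever $S$ is \cite[Lemma 2.23]{Kesten86}, \cite{Timar}.

\begin{prop}\label{prop:pattern}
Suppose that $v$ is integrable and satisfies \eqref{eqn:lip} on $\R^n$. Let $0<\theta\leq1$, $\ell\geq1$ and $z_0\in\Z^n$. Outside an event of probability at most $K\theta^{-K}\exp(-\theta^K\ell/K)$, every $C\in\D^*(P,1)$ that meets $Q_{z_0}$ and has diameter at least $\ell$ contains
\begin{enumerate}
\item at least $\max\{2,|S(C)|/K\}$ pairwise disjoint islands;
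\item two distinct $m$-clusters at scale $e^{-\theta s}$.
\end{enumerate}
\end{prop}

\begin{proof}
Set $\Gamma=S(C)$ for (1) and $\Gamma=\partial S(C)$ for (2). In both cases $\Gamma$ is connected, $|\Gamma|\geq\ell/\sqrt n$, and $C$ meets $B_a(z)$ for every $z\in\Gamma$. Also $\Gamma$ meets both halves of the first coordinate axis through $z_0$, so it contains $z_0+ie_1$ for some $0\leq i\leq|\Gamma|$. There are therefore at most $(g+1)(3^ne)^g$ possible sets $\Gamma$ of size $g$. Some coset $\LL$ contains at least $|\Gamma|/(2R)^n$ sites of $\Gamma$. By a union bound, we may fix $\LL$ and consider only the clusters for which this holds.

Generate $P$ independently in the cubes $z+W$, $z\in\LL$. For (1), use Lemma~\ref{lem:switch}(3) with $\theta=1$ in all the dense and marginal cubes. For (2), use it with the given $\theta$ in the marginal cubes only. Only finitely many cubes are not sparse. Call a site \emph{bad} if its pair is not a switch of the required kind or, when it has no pair, if the conclusion of Lemma~\ref{lem:switch}(1) or (2) fails there. Sites are bad independently, with probability at most $3\delta$.

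The probability that, for some $\Gamma$ of size $g$, half of the sites of $\Gamma\cap\LL$ are bad is at most
\[
(g+1)(3^ne)^g\,2^g\,(3\delta)^{g/(2(2R)^n)}.
\]
Fix $\delta$ so that this is at most $e^{-g}$, which is possible because $R$ does not depend on $\delta$. Outside an event of probability $2e^{-\ell/\sqrt n}$, the set $\Gamma\cap\LL$ then has at least $c|\Gamma|$ sites that are not bad.

Each such site $z$ carries a switch. It is not sparse, because $B_a(z)$ contains a core point. In case (2) it is not dense either: otherwise $P$ would fill $B_a(z)$, so $C$ would contain a point of $B_{1/4}(z)\subset Q_z$, whereas $z\notin S(C)$.

Now condition on everything except the coins. We may assume that $\ell>2R$. Then $C$ has a point at bounded distance from $z_0$ and outside all the balls $B_{a+3}(z)$, $z\in\LL$. The core points in this region do not depend on the coins. Cover the region by boundedly many sets of diameter $1$ and choose a core point from each set that has one. Then $C$ is the cluster of a chosen point.

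Apply Lemma~\ref{lem:explore} to each chosen point with $j_0=c\ell$. Outside an event of probability $Kq^{-1}e^{-cq\ell}$, the cluster $C$ contains the hubs of at least $cq|\Gamma|$ switches that are on. We may assume that this number is at least $2$, since otherwise the claimed bound exceeds $1$ for suitable $K$. In case (1), $q$ is a constant and each hub contains an island. In case (2), each hub contains an $m$-cluster at scale $e^{-\theta s}$. The hubs are disjoint, and the result follows.
\end{proof}

We next transfer this to the sample $X$, at all scales simultaneously. From now on $\theta=\lambda^{-n-2}$, and constants may depend on $f$.

\begin{cor}\label{cor:large}
There is a fixed power $\ell\geq\lambda$ of $\lambda$ such that the following holds with high probability. Let $\epsilon\leq1/(2\lambda\sqrt k)$ and let $C\in\D^*(X,\epsilon)$ have diameter at least $\ell\epsilon$. Then
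\begin{enumerate}
\item $C$ is an $m$-cluster, and its class $\cc$ satisfies $\epsilon^-(\cc)>\epsilon e^{-\theta/\sqrt k}$;
\item if $\epsilon\leq2\lambda r$, there are pairwise disjoint classes below $\cc$ of total score at least
\[
\frac{|C|}{\lambda^{n+1}\epsilon\sqrt k}.
\]
\end{enumerate}
\end{cor}

\begin{proof}
Let $P$ be a Poisson process of intensity $Nf(x')e^{-\lambda|x-x'|/2}$, where $x'$ is the point of $\Omega$ nearest to $x$. The logarithm of this intensity is $\lambda$-Lipschitz, so \eqref{eqn:lip} holds in units of any $\epsilon'\leq1/(\lambda\sqrt k)$. With probability at least $c/\sqrt N$, $P$ has $N$ points in $\Omega$ and none outside. Given this, it has the law of $X$ conditioned on $X\subset\Omega$.

Apply Proposition~\ref{prop:pattern}, with $\theta/2$ and $\ell/2$, at every such $\epsilon'$ that is a positive multiple of $N^{-10}$, and at every cube of side $\epsilon'$ meeting $\Omega$. There are $N^{O(1)}$ applications. For suitable $\ell$ each fails with probability at most $e^{-\lambda}$, so with high probability all their conclusions hold for $X$.

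Since $f$ is bounded, a union bound shows that with high probability the distances between pairs of points of $X$ exceed $N^{-2}$ and differ from each other by more than $N^{-10}$. The clusters only change at these distances. So there is an $\epsilon'$ as above with $|\epsilon'/\epsilon-1|\leq N^{-8}$ such that the clusters are constant between $\epsilon$ and $\epsilon'$. Now (1) follows from Proposition~\ref{prop:pattern}(2).

If $\epsilon\leq2\lambda r$, then by \eqref{eqn:vc} a cube of side $\epsilon'$ has at most $K\lambda^nk$ points. So $C$ contains at least $\max\{2,c|C|/(\lambda^nk)\}$ disjoint islands. In the original units each has score at least $\sqrt k/\epsilon'$. Observation~\ref{obs:forest}(2) gives (2).
\end{proof}

\section{Reconstructing \texorpdfstring{$\HDBS^*$}{HDBSCAN*} using small balls}

In this section we treat the first regime. The \emph{bulk} of $X$ is the set of sample points in $\{f>1/\log N\}$. With high probability it has $N-o(N)$ points. Set
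\[
\epsilon_1=\lambda r,\qquad \Delta=2\ell\epsilon_1.
\]
Call a class $\cc$ \emph{small} if $\epsilon^+(\cc)\leq2\epsilon_1$ and $\diam p(\cc)<\Delta$.

\begin{lem}\label{lem:dichotomy}
Let $k\leq N^{2/(n+2)}/L$. With high probability some $G\in\D^*(X,\epsilon_1)$ contains the bulk and has diameter at least $1$, and every unbeaten class with $\epsilon^+\leq2\epsilon_1$ is small.
\end{lem}

\begin{proof}
A ball of radius $\epsilon_1/4$ centred in $\{f>1/\log N\}$ has at least $ck\lambda^n/\log N\geq ck\log^3N$ expected points. By \eqref{eqn:vc} it has more than $k$ points. So $X$ fills this connected set at scale $\epsilon_1$, which gives $G$.

By \eqref{eqn:thresholds}, Corollary~\ref{cor:large} applies at all scales up to $2\epsilon_1$. Suppose that $\epsilon^+=\epsilon^+(\cc)\leq2\epsilon_1$ and that $C=p(\cc)$ has diameter at least $\Delta$. Part (1), at scales tending to $\epsilon^+$, gives $\epsilon^-(\cc)\geq\epsilon^+e^{-\theta/\sqrt k}$. Therefore
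\[
\Sigma(\cc)\leq\frac{|C|}{\epsilon^+}\big(e^{\theta/\sqrt k}-1\big)\leq\frac{2|C|}{\lambda^{n+2}\epsilon^+\sqrt k}.
\]
By part (2), $\cc$ is beaten.
\end{proof}

\begin{thm}\label{thm:dust}
Let $f$ be tame and $1\leq k\leq N^{1/(n+1)}/L$. With high probability,
\begin{enumerate}
\item every member of $\HH^*$ that meets the bulk has diameter at most $Lr$ and at most $Lk$ points, so that the largest member of $\HH^*$ has $o(N)$ points;
\item for every $x$ in the bulk, one can decide from $X\cap B_{5\Delta}(x)$ whether $x$ belongs to a member of $\HH^*$, and compute that member if it does. Each of these balls has at most $Lk$ points.
\end{enumerate}
\end{thm}

\begin{proof}
We first show that every unbeaten class whose support meets the bulk is small. By Lemma~\ref{lem:dichotomy}, it is enough to show that $\cc$ is beaten when $p(\cc)$ meets the bulk and $\epsilon^+(\cc)>2\epsilon_1$. In that case $p(\cc)\supset G$, and so every member of $\cc$ at a scale at least $\epsilon_1$ contains $G$.

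Set $\epsilon_2=\lambda^{n+3}r\sqrt k$. Since $kr$ is small, we have $3\epsilon_2\leq1/(2\lambda\sqrt k)$ and $3\ell\epsilon_2\leq1$. So Corollary~\ref{cor:large}(1) applies to every member of $\cc$ at a scale in $[\epsilon_1,3\epsilon_2]$. It shows first that $\epsilon^-(\cc)>\epsilon_1$, since otherwise $\cc$ would be alive throughout $[\epsilon_1,2\epsilon_1]$. It then shows that either $\epsilon^-(\cc)\geq\epsilon_2$ or $\epsilon^+(\cc)\leq e^{\theta/\sqrt k}\epsilon^-(\cc)$. Hence
\[
\Sigma(\cc)\leq\max\Big\{\frac N{\epsilon_2},\frac{N\theta}{\epsilon_1\sqrt k}\Big\}=\frac{N}{\lambda^{n+3}r\sqrt k}.
\]
By Corollary~\ref{cor:large}(2) applied to $G$, there are disjoint classes below $\cc$ of total score at least $N/(2\lambda^{n+2}r\sqrt k)$. So $\cc$ is beaten. Together with \eqref{eqn:vc}, this proves (1) and the last claim of (2).

Let $x$ be in the bulk. If a selected class contains $x$, it is the highest unbeaten class containing $x$, and all unbeaten classes containing $x$ are small. It therefore suffices to find the small classes containing $x$, and the classes below them. Their members lie in $B_\Delta(x)$ and have scales at most $2\epsilon_1\leq\Delta/3$.

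At any scale $\gamma\leq2\epsilon_1$, the set $X\cap B_{5\Delta}(x)$ determines the core points in $B_{4\Delta}(x)$. For each core point in $B_{2\Delta}(x)$ we can thus decide whether its cluster has diameter less than $\Delta$, and find the cluster if so. If not, it is an $m$-cluster by Corollary~\ref{cor:large}(1).

The pairwise distances are distinct, so all the edges that appear at scale $\gamma$ are incident to one pair of points at distance $\gamma$. Any cluster that merges at this scale with a cluster inside $B_\Delta(x)$ is therefore within $3\gamma$ of it, and meets $B_{2\Delta}(x)$. So we know whether it is an $m$-cluster. This determines when each of the required classes ends, and hence their members and scores.
\end{proof}

To reconstruct all of these clusters at once, tile $\R^n$ by cubes of side $\Delta$ and enlarge each by $5\Delta$. The resulting subsets have total size $O(N)$, and they can be processed independently.

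\section{Reconstructing \texorpdfstring{$\HDBS^*$}{HDBSCAN*} using the density}

In this section $k\geq N^{1/(n+1)}$, and we assume that $X\subset\Omega$ and that \eqref{eqn:vc} holds. The scale $\epsilon$ corresponds to the \emph{level} $t(\epsilon)=(r/\epsilon)^n$ of $f$, with a relative error of
\[
\eta(\epsilon)=\lambda\epsilon+\lambda/\sqrt k.
\]

\subsection{Level sets and peaks}

The first lemma is a form of the usual consistency argument \cite{CDKL}.

\begin{lem}\label{lem:level}
Let $\epsilon\leq1/\lambda$. At scale $\epsilon$, all core points lie in $\{f>t(\epsilon)e^{-\eta(\epsilon)}\}$, and $X$ fills $\{f>t(\epsilon)e^{\eta(\epsilon)}\}$. In particular, there are no core points at scales below $cr$.
\end{lem}

\begin{proof}
If $x\in X$ is outside the first set, then $N\mu(B_\epsilon(x))\leq ke^{-\lambda/\sqrt k}$. The second set lies in $\Omega$, since $t(\epsilon)\geq1/N$. If $x$ belongs to it and $|y-x|\leq\epsilon/4$, then $N\mu(B_\epsilon(y))\geq ke^{\lambda/\sqrt k}$ and $N\mu(B_{\epsilon/4}(x))\geq4^{-n}k$. Finally, a ball of radius $cr$ has at most $k/2$ expected points. Now apply \eqref{eqn:vc}.
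\end{proof}

\begin{defn}
A point $p\in X$ is a \emph{peak} if no $q\in X$ within distance $\core_k(p)$ of $p$ has $\core_k(q)<\core_k(p)$.
\end{defn}

Every cluster contains a peak, namely its point of least core distance.

\begin{lem}\label{lem:peak}
Let $p$ be a peak with $\epsilon=\core_k(p)\leq1/\lambda$. Then
\[
|\nabla\log f(p)|\leq8\lambda\epsilon+\frac{K\sqrt{\log N}}{\epsilon\sqrt k}.
\]
Moreover, if $k\geq N^{4/(n+4)}L$ and $\nabla^2f(z)$ has a positive eigenvalue, then $p$ lies outside a fixed neighbourhood of $z$.
\end{lem}

\begin{proof}
Set $F(x)=N\mu(B_\epsilon(x))$. By \eqref{eqn:vc}, $|F(p)-k|\leq K\sqrt{k\log N}$. Hence, for any fixed $\kappa>0$, every ball of radius $\kappa\epsilon$ inside $B_\epsilon(p)$ meets $X$. If $q\in X\cap B_\epsilon(p)$, the open ball of radius $\epsilon$ about $q$ has at most $k$ points, and so
\begin{equation}\label{eqn:peak}
F(q)-F(p)\leq K\sqrt{k\log N}.
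\end{equation}

Write $\nabla\log f(p)=\beta e$ with $|e|=1$, and suppose that $\beta\geq8\lambda\epsilon$. Take $q\in X\cap B_{\epsilon/4}(p+\epsilon e/2)$. For $y\in B_\epsilon(p)$,
\[
\log f(y+q-p)-\log f(y)\geq\beta\epsilon/4-\lambda\epsilon^2\geq\beta\epsilon/8.
\]
Thus $F(q)-F(p)\geq ck\beta\epsilon$, and \eqref{eqn:peak} gives the first claim.

For the second, let $e$ be a unit eigenvector with positive eigenvalue. There is $0<\kappa<1/4$ such that $\nabla^2f[w,w]\geq\kappa$ near $z$ for all $w\in B_\kappa(\pm e/2)$. One of these two balls contains a ball of radius $\kappa/2$ on which $\nabla F(p)\cdot w\geq0$. Take $q=p+\epsilon w\in X$ with $w$ in that ball. If $p$ is near $z$, Taylor's formula gives
\[
F(q)-F(p)\geq cN\epsilon^{n+2}\geq ckr^2.
\]
By \eqref{eqn:thresholds}, this contradicts \eqref{eqn:peak}.
\end{proof}

\subsection{One giant cluster}

At scales well above $k^{-1/2}$ the slope of the tails of $f$ suppresses all islands, and a class can live long enough to collect a score of about $N\sqrt k$. The islands together collect about $N/(r\sqrt k)$. The two balance when $kr$ is about $1$, which is the first threshold.

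\begin{thm}\label{thm:giant}
Let $f$ be tame and $N^{1/(n+1)}L\leq k\leq N^{2/(n+2)}/L$. With high probability one member of $\HH^*$ contains $N-o(N)$ points.
\end{thm}

\begin{proof}
Set $\gamma_-=1/(\ell\lambda\sqrt k)$ and $\gamma_+=\lambda/\sqrt k$. At scales up to $4\gamma_+$ we have $\eta=o(1)$. By \eqref{eqn:thresholds}, the level $t(\gamma_-)=(\ell\lambda r\sqrt k)^n$ is smaller than any prescribed power of $\lambda$. By Lemma~\ref{lem:level}, the sample points of the connected set $\{f>2t(\gamma_-)\}$ lie in one cluster $G$ at scale $\gamma_-$. The expected number of other points is at most $2Nt(\gamma_-)\operatorname{vol}(\Omega)+o(1)$. So, with high probability,
\[
|X\setminus G|\leq N/(\ell\lambda^4).
\]

We first find a class of large score. Let $\epsilon\in[2\gamma_+,4\gamma_+]$, and let $p$ be a peak of a cluster at scale $\epsilon$. If $\core_k(p)>\gamma_+$, then $f(p)\leq2t(\gamma_+)=o(1)$ by Lemma~\ref{lem:level}. This forces $|\nabla\log f(p)|\geq1/\alpha$, contradicting Lemma~\ref{lem:peak}. So $\core_k(p)\leq\gamma_+$, and $p$ lies in $\{f>2t(\epsilon)\}$, which is connected and filled at scale $\epsilon$. There is thus exactly one cluster at each of these scales, and it contains $G$. These clusters belong to one class, of score at least
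\begin{equation}\label{eqn:giant}
\frac{|G|}{4\gamma_+}\geq\frac{N\sqrt k}{8\lambda}.
\end{equation}

Next we claim that if a class is alive at scales $\gamma<\epsilon\leq\gamma_-$, then $\log(\epsilon/\gamma)\leq3\lambda/\sqrt k$. Suppose not, and take $x\in C_\gamma$. At these scales $\eta\leq2\lambda/\sqrt k$, so Lemma~\ref{lem:level} gives $f(x)>t(\epsilon)e^{4\lambda/\sqrt k}$. On $B_{\ell\epsilon}(x)$ we have $f\geq f(x)e^{-1/\sqrt k}$, so $X$ fills this ball at scale $\epsilon$. Then $\diam C_\epsilon\geq\ell\epsilon$, which contradicts Corollary~\ref{cor:large}(1).

Since there are no clusters at scales below $cr$, the claim shows that a class $\cc$ collects at most $K|p(\cc)|\lambda/(r\sqrt k)$ from the scales up to $\gamma_-$. Suppose that no member of $\HH^*$ contains $G$. Then every selected class that is alive beyond $\gamma_-$ has support disjoint from $G$. The total selected score is therefore at most
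\[
\frac{KN\lambda}{r\sqrt k}+\frac{|X\setminus G|}{\gamma_-}\leq N\sqrt k\Big(\frac{K\lambda}{kr}+\frac1{\lambda^3}\Big).
\]
By \eqref{eqn:thresholds} this is less than \eqref{eqn:giant}, contradicting optimality.
\end{proof}

\subsection{The two limit clusterings}

Suppose that $f$ is tame and Morse, so that it has finitely many critical points. Let $Z$ be either the set of its local maxima or the set of all its critical points. For $U\subset\R^n$ write $U_t=U\cap\{f>t\}$.

\begin{defn}\label{defn:branch}
We define \emph{$Z$-branches} recursively. The set $\R^n$ is a branch, with $t_-=0$. Given a branch $U$, let $t_+(U)$ be the least $t>t_-(U)$ such that $U_t$ is disconnected or $t\in f(Z\cap U)$. The components of $U_{t_+(U)}$ are branches, the \emph{children} of $U$, with $t_-=t_+(U)$. The score of $U$ is
\[
\Sigma_f(U)=\int_{t_-(U)}^{t_+(U)}\mu(U_t)\,d(t^{1/n}).
\]
A \emph{$Z$-clustering} of $f$ is a family of pairwise disjoint branches of greatest total score.
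\end{defn}

Components of $\{f>t\}$ only split or vanish at critical values. So each $t_+(U)$ is a critical value, and there are finitely many branches. Every component of $\{f>t\}$ is $U_t$ for a unique branch with $t_-(U)\leq t<t_+(U)$.

When $Z$ consists of the local maxima, no branch has exactly one child: if $U$ contains a local maximum of height $t_+(U)$, then $U_t$ shrinks to that point. In this case Definition~\ref{defn:branch} is the selection rule of $\HDBS^*$ applied to the true hierarchy of $f$. When $Z$ consists of all the critical points, the hierarchy is also cut where nothing merges, for example at a local minimum.

\begin{thm}\label{thm:limit}
Let $f$ be tame and Morse. Suppose that either
\begin{enumerate}
\item[(i)] $N^{2/(n+2)}L\leq k\leq N^{4/(n+4)}/L$ and $Z$ is the set of all critical points, or
\item[(ii)] $N^{4/(n+4)}L\leq k\leq N/L$ and $Z$ is the set of local maxima.
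\end{enumerate}
Let $\zeta>0$. With high probability there is a $Z$-clustering $\UU$ of $f$ such that $\HH^*$ agrees with $\{X\cap U:U\in\UU\}$ outside a set of at most $\zeta N$ points.
\end{thm}

\begin{proof}
Fix a small $\delta>0$ such that $0$ and the distinct critical values are more than $10\delta$ apart. We index clusters by their level $t$, that is, by the scale $rt^{-1/n}$. For $t\geq\delta$ both this scale and $\eta$ are $o(1)$, and $f$ is Lipschitz. By Lemmas \ref{lem:level} and \ref{lem:peak} and \eqref{eqn:thresholds}, the following hold at all levels $t\geq\delta$.
\begin{enumerate}
\item[(a)] Every cluster lies in one component of $\{f>t-\delta\}$.
\item[(b)] The sample points of any component of $\{f>t+\delta\}$ lie in one cluster.
\item[(c)] Every cluster has a point within $o(1)$ of $Z$.
\end{enumerate}
By the Glivenko--Cantelli theorem, we may also assume that $|X\cap U_t|/N-\mu(U_t)$ tends to $0$, uniformly in $t$ and in the branch $U$.

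\emph{Each branch gives a class.} Let $U$ be a branch and $t\in[t_-+3\delta,t_+-3\delta]$. By (a) and (b) there is a cluster $C(U,t)$ at level $t$ with
\[
X\cap U_{t+\delta}\subset C(U,t)\subset U_{t-\delta}.
\]
It has at least $cN\geq m$ points. Any cluster at level $t$ that meets $U$ lies in $U_{t-\delta}$, and by (c) it has a point $p$ within $o(1)$ of some $z\in Z\cap U$. Since $f(z)\geq t_+$, we get $p\in U_{t+\delta}$, so that cluster is $C(U,t)$. Hence all the $C(U,t)$ belong to one class $\cc(U)$. By Observation~\ref{obs:forest}(2), disjoint branches give disjoint classes.

\emph{The class of a child $U'$ is below $\cc(U)$.} Write $t_+=t_+(U)$. By Observation~\ref{obs:forest}(2), it suffices to find an $m$-cluster inside $C(U,t_+-3\delta)$, at a higher level, that is disjoint from $C(U',t_++3\delta)$. If $U$ has a second child, that child provides one.

Otherwise we are in case (i), and $f(z)=t_+$ for a critical point $z\in U$. Let $\epsilon$ be the scale of level $t_+/2$. On the ball of radius $c/(r\sqrt k)=o(1)$ about $z$ we have $|\nabla\log f|\leq1/(\epsilon\sqrt k)$. Since $r^2\sqrt k$ is small, this ball contains at least $\lambda$ disjoint translates of $\epsilon W$. For a Poisson process of intensity $Nf$, in units of $\epsilon$, they satisfy \eqref{eqn:lip} and have relative intensity $2+o(1)$. By Lemma~\ref{lem:switch}(3) with $\theta=1$, each contains an island with probability at least $c$, independently. Conditioning on having $N$ points multiplies probabilities by at most $K\sqrt N$. So with high probability $X$ has an $m$-cluster within $o(1)$ of $z$, at a level $t\geq t_+/2$. Its diameter is $o(1)$, so (b) forces $t>t_+-2\delta$. On it $f=t_++o(1)$, and it is therefore the required cluster.

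\emph{The scores converge.} By the last step, and by (a) when $U$ has no children, $\cc(U)$ is only alive at levels between $t_--3\delta$ and $t_++3\delta$. The substitution $1/\gamma=t^{1/n}/r$ now gives
\[
\frac rN\Sigma(\cc(U))=\Sigma_f(U)+o_\delta(1)+o(1),
\]
where $o_\delta(1)$ tends to $0$ with $\delta$.

Call a level \emph{safe} if it is at least $3\delta$ from $0$ and from every critical value. By (a) and the first step, every cluster at a safe level $t$ is some $C(U,t)$. So the classes not of the form $\cc(U)$ are only alive at unsafe levels, and any disjoint family of them has total score at most $o_\delta(1)N/r$. There are finitely many families of branches. Hence, for small enough $\delta$, the branches whose classes are selected form a $Z$-clustering $\UU$.

\emph{The supports converge.} Let $E$ be the set on which $f$ is within $5\delta$ of $0$ or of a critical value. The level sets of $f$ are null, so for small $\delta$ we have $|X\cap E|\leq\zeta N$ with high probability. Let $x\in X\setminus E$. If $x\in U\in\UU$, then $x\in C(U,t_-+3\delta)\subset p(\cc(U))$.

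Suppose that $x$ lies in no member of $\UU$ but $x\in p(\cc)$ for a selected class $\cc$. The level $t=f(x)-2\delta$ is safe, so $x\in C(V,t)$ for a branch $V$ with $f(x)<t_+(V)-5\delta$. Some $U\in\UU$ meets $V$, since otherwise $V$ could be added to $\UU$. As $x\notin U$, the branch $U$ is strictly inside $V$, and $\cc(U)$ is below $\cc(V)$. Selected classes are disjoint, so $\cc$ is neither equal to nor above $\cc(V)$. It is therefore below $\cc(V)$, and only alive at levels above $t_+(V)-3\delta$. By (a), $f(x)>t_+(V)-4\delta$, which is a contradiction.
\end{proof}

\section{Example: \texorpdfstring{$\HDBS^*$}{HDBSCAN*} to cluster two Gaussians}\label{sec:example}

We show that the output really changes at each threshold. For $h>1$, let $f_h$ be the equal mixture of the standard Gaussians centred at $\pm he_1$. It is tame and Morse, with two maxima and one saddle. For either choice of $Z$, its branches are $\R^n$ and two children. Let $\Sigma_0(h)$ be the score of $\R^n$ and $\Sigma_1(h)$ the total score of the children. The ratio $\Sigma_0/\Sigma_1$ is continuous, tends to $\infty$ as $h\to1$, and tends to $0$ as $h\to\infty$.

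Fix a large $h$, so that the intended answer is two clusters. By Theorem~\ref{thm:dust}, any fixed $k$ and $m$ eventually break both of them into microscopic pieces. In the second regime Theorem~\ref{thm:giant} merges them into one. They are recovered in the third and fourth regimes.

Now fix $h$ with $\Sigma_0=\frac32\Sigma_1$, and let $t$ be the level that divides the integral $\Sigma_0$ in half. Modify $f_h$ in a tiny ball about a point of $\{f_h=t\}$ to create a local minimum and a saddle of index $1$ \cite[Lemma 8.2]{Milnor}, and normalise. The change can be made uniformly small, and the new density is tame and Morse. Since $n\geq2$, it has no new maximum. So in case (ii) of Theorem~\ref{thm:limit} the three scores hardly change, and the limit is $\{\R^n\}$. In case (i) the root branch is cut into nested pieces, each of score at most about $\frac34\Sigma_1$, and the two children win. As $k$ passes through the four regimes, $\HDBS^*$ therefore returns dust, one cluster, two clusters and one cluster.

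\subsection{Final remarks}\label{sec:final}

The original formulation \cite{CMS} forbids the selection of the class that contains all of $X$. This does not affect Theorem~\ref{thm:dust}, where that class is beaten. Nor does it affect Theorem~\ref{thm:limit}, unless $\{\R^n\}$ is a $Z$-clustering. We have not proved Theorem~\ref{thm:giant} under this convention. Lemma~\ref{lem:dichotomy} does still show that, in the second regime, a selected cluster meeting the bulk either has at most $Lk$ points or contains the whole bulk. So the modes of $f$ are missed under both conventions.

In the plane the thresholds are $N^{1/3}$, $N^{1/2}$ and $N^{2/3}$. Our results are asymptotic, with constants depending on $f$, so they do not prescribe $k$ for a particular dataset such as that of \cite{GS}. We leave open the behaviour within the logarithmic windows around the thresholds, and the case in which $m$ is much larger than $k$.

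\end{document}
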